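# How Far Can a Curved Representation Be Stretched? A Bending Law for the Curvature Ceiling of Linear Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hai and Li bound the performance of a linear bias probe by the longest chord, $2/\sqrt\kappa$, of a representation sphere of curvature $\kappa$. That value belongs to the standard embedding. Other isometric embeddings of the same sphere are longer, and we ask how much bending the extra length costs. In units where $\kappa=1$, the answer is governed by the profile $c_\beta(r)=\frac{2}{\sin\beta}\arcsin(\sin\beta\sin\frac r2)$. We prove: (i) an extrinsic Bonnet–Myers theorem, valid in every codimension, which bounds chords by $c_\beta$ under a lower bound on Ricci curvature and an upper bound on bending; (ii) a converse for round $m$-spheres with normal curvatures at most $\Lambda$, which determines the least possible loss of separation within a factor $1+\frac{2}{(m-1)(m+2)}$ for all $r$ and $\Lambda$, and gives the exact limit $\tan^2\beta=(\Lambda^2-1)/3$ as $m\to\infty$; (iii) the exact leading term of that loss as $\Lambda\to\infty$, for every $m$ and every $r<\pi$; and (iv) corresponding bounds on the enclosing radius and on the AUC of every classifier.

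**Index Terms**—Linear probes, representation geometry, isometric embedding, normal curvature, reach, Bonnet–Myers theorem.

## I. Introduction

Suppose an auditor knows the intrinsic geometry of a model's representations exactly. They form a round sphere of curvature $1$, and two demographic groups sit at its poles, at geodesic distance $\pi$. A linear probe sees the chord between the poles, so she predicts a separation of $2$. She then measures $2.8$. Must one of her measurements be wrong?

Both can be right. The curvature ceiling of Hai and Li [1, Thm. 2, Cor. 1] is stated for a sphere isometrically embedded in $\mathbb R^d$, but its proof uses the standard inclusion. By Nash's theorem [2], other isometric embeddings put the poles almost $\pi$ apart. Such a sphere must be pleated, like a closed umbrella, and the pleats must become tighter as it gets longer. This paper computes the exchange rate between pleating and length.

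### A. What the theory says

*(1) A ceiling for every embedding (Theorem 1).* If the Ricci curvature is at least that of the unit sphere and the bending is at most $\sec\beta$, then points at geodesic distance $r$ are at most $c_\beta(r)$ apart. The diameter bound $2\beta/\sin\beta$ runs from the spherical value $2$ to the Myers value $\pi$.

*(2) Round spheres come close to it (Theorem 2).* Let $C_m(r,\Lambda)$ be the supremum of the chord at distance $r$ over isometric embeddings of the unit $m$-sphere with normal curvatures at most $\Lambda$. Then

$$c_{\beta_m}(r)\le C_m(r,\Lambda)\le c_{\beta_{m-1}}(r),\qquad \tan^2\beta_n=\frac{n+2}{3n}(\Lambda^2-1).$$

The two sides are the same formula at consecutive dimensions.

*(3) Strong bending (Theorem 3).* For fixed $m$ and $r<\pi$, the loss $r-C_m(r,\Lambda)$ is asymptotic to $\frac{3(m-1)}{m+1}(\tan\frac r2-\frac r2)\Lambda^{-2}$.

### B. Contributions

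- We prove a chord inequality for positively curved submanifolds, and show by two constructions that it is sharp in the limits of high dimension and strong bending.
- We lower the radius in the generalization bound of [1] from $\pi/\sqrt{2\kappa}$ to the optimal $\pi/(2\sqrt\kappa)$, and refine it by the bending (Theorem 4).
- We show that low codimension forces a larger loss (Proposition 1).
- We give an AUC ceiling for every embedding, every pair of class distributions and every classifier (Corollary 2).

## II. Related Work

### A. Curvature in probing and manifold learning

Hai and Li [1] introduce the chordal ceiling. They observe that thin needles of nonconstant curvature violate it, and they retain it for space forms. In manifold learning, bounds on reach are used to bound chords from below [3], [4]. We use them, together with positive curvature, to bound chords from above. Maximum variance unfolding [5] also stretches a manifold while keeping its local metric, but does not constrain its normal curvatures.

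### B. The size of curved submanifolds

Myers' theorem bounds the intrinsic diameter [6]. The constant $\pi/2$ for the enclosing radius under a sectional curvature bound goes back to Spruck [7]. Neither result involves bending. Other diameter estimates use integrals of the mean curvature; see Topping [8] for recent sharp forms.

### C. Immersions with controlled curvature

The closest work is by Gromov [9] and Petrunin [10]. Gromov approximates a fixed strictly short map within $\delta$ by isometric immersions of curvature $O(1/\delta)$ as $\delta\to0$. Petrunin proves that an $n$-torus in the unit ball has a normal curvature of at least $\sqrt{3n/(n+2)}$, a value attained by Gromov's tori. Later developments include [11] and [12]. The sharp constants in [9], [10] concern compression into a small region. The constant $3n/(n+2)$ reappears here in the opposite problem of stretching, for which we know of no earlier sharp result.

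### D. Tools

Theorem 1 uses the two-point maximum principle in the manner of Andrews and Clutterbuck [13]. Lemma 1 is the averaged Gauss formula used in [10]. Theorem 2 composes two known objects: constant-curvature spheres in $\mathbb H^m\times\mathbb R$ [14], [15], and an invariant Hilbertian distance on hyperbolic space [16]. The new point is that this composition is almost extremal. Theorem 3 uses the standard eigenmaps of spheres [17], with heat-kernel weights as in [18].

## III. Problem Setup and Preliminaries

### A. Probing task

Throughout, $M$ is a closed connected Riemannian manifold of dimension $m\ge2$, and $f:M\to\mathbb R^d$ is a smooth isometric immersion. A representation from class $\pm$ is

$$X_\pm=f(Z_\pm)+\sigma\varepsilon_\pm. \tag{1}$$

Here $Z_\pm$ have arbitrary laws on $M$, $\varepsilon_\pm$ are standard Gaussian in $\mathbb R^d$, and all four are independent. The AUC of a score $S$ is $\mathbb P(S(X_+)>S(X_-))$, with ties counted as one half. We write $\Phi$ for the standard normal CDF.

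We set $\kappa=1$. For general $\kappa$, measure lengths in units of $1/\sqrt\kappa$ and normal curvatures in units of $\sqrt\kappa$.

### B. Bending

Let $\mathrm{II}$ be the second fundamental form of $f$. The *normal curvature* in a unit direction $u$ is $|\mathrm{II}(u,u)|$, the ambient acceleration of the geodesic with velocity $u$. For a tangent subspace $E$ with orthonormal basis $e_1,\dots,e_n$, put

$$H_E=\frac1n\sum_{i=1}^n\mathrm{II}(e_i,e_i).$$

Taking $E$ to be the whole tangent space gives the mean curvature vector $H$. The *transverse bending* $b(f)$ is the maximum of $|H_E|$ over tangent hyperplanes $E$. It is at most the largest normal curvature.

The *reach* of an embedded manifold is the largest $\tau$ such that every point at distance less than $\tau$ has a unique nearest point on it. Reach at least $\tau$ implies normal curvatures at most $1/\tau$ [3].

### C. The chord profile

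For $0\le\beta<\pi/2$ and $0\le r\le\pi$, define

$$c_\beta(r)=\int_{-r/2}^{r/2}\frac{dt}{\sqrt{1+\cos^2\beta\,\tan^2t}}=\frac{2}{\sin\beta}\arcsin\Big(\sin\beta\,\sin\frac r2\Big). \tag{2}$$

Expressions at $\beta=0$ are read as limits, so $c_0(r)=2\sin(r/2)$. The profile is increasing and concave in $r$. It increases to $r$ as $\beta\uparrow\pi/2$, and $c_\beta(\pi)=2\beta/\sin\beta$.

For $n\ge1$ and $\Lambda\ge1$, define $q_n$ and $\beta_n=\beta_n(\Lambda)\in[0,\pi/2)$ by

$$q_n=\frac{3n}{n+2},\qquad \tan^2\beta_n=\frac{\Lambda^2-1}{q_n}. \tag{3}$$

## IV. Theory

The proofs are in Appendices A–D.

### A. A ceiling for every embedding

**Theorem 1 (Extrinsic Bonnet–Myers).** *Suppose $\mathrm{Ric}\ge m-1$ and $b(f)\le\sec\beta$. Then*

$$|f(x)-f(y)|\le c_\beta(\operatorname{dist}(x,y))\qquad\text{for all }x,y\in M.$$

*In particular, $f(M)$ has Euclidean diameter at most $2\beta/\sin\beta$. The bound on $b(f)$ holds if all normal curvatures are at most $\sec\beta$. It also holds if $|H|\le\frac{m-1}{m}\sec\beta$.*

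When the intrinsic curvature is known, the Gauss equation gives a better bound on $b(f)$.

**Lemma 1 (Averaged Gauss formula).** *If the sectional curvature is a constant $K$, then for every $n$-dimensional tangent subspace $E$,*

$$\operatorname*{avg}_{u\in E,\ |u|=1}|\mathrm{II}(u,u)|^2=K+q_n\big(|H_E|^2-K\big). \tag{4}$$

Thus a unit sphere with normal curvatures at most $\Lambda$ has $b(f)\le\sec\beta_{m-1}$ and $|H|\le\sec\beta_m$.

### B. Stretched spheres

Fix two points of the unit sphere $S^m$ at distance $r\in(0,\pi]$. Let $C_m(r,\Lambda)$ be the supremum of their chord over all finite $d$ and all smooth isometric embeddings $S^m\to\mathbb R^d$ with normal curvatures at most $\Lambda$.

**Theorem 2 (Bending law).** *For all $m\ge2$, $\Lambda\ge1$ and $r\in(0,\pi]$,*

$$c_{\beta_m}(r)\le C_m(r,\Lambda)\le c_{\beta_{m-1}}(r). \tag{5}$$

*The same bounds hold if the supremum is restricted to embeddings of reach at least $1/\Lambda$. Consequently*

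$$1\le\frac{r-C_m(r,\Lambda)}{r-c_{\beta_{m-1}}(r)}\le1+\frac{2}{(m-1)(m+2)}, \tag{6}$$

*and $\lim_{m\to\infty}C_m(r,\Lambda)=c_\beta(r)$, where $\tan^2\beta=(\Lambda^2-1)/3$.*

The construction is suggested by the upper bound. Let $h$ be the odd function of latitude that separates latitudes $\pm r/2$ by exactly $c_\beta(r)$, for every $r$. If $h$ is one coordinate of an isometric embedding, the other coordinates must induce $g-dh^2$, where $g$ is the round metric. On each hemisphere this remainder is hyperbolic, of constant curvature $-\tan^2\beta$. By (4), a realization of it bends least when its mean curvature vanishes and its normal curvature is the same in all directions. Harmonic measure supplies such a realization.

The same examples show that Theorem 1 is asymptotically sharp in its own class of manifolds.

**Corollary 1 (Sharpness under a Ricci bound).** *Consider all closed $m$-manifolds with $\mathrm{Ric}\ge m-1$, embedded in any codimension with $|H|\le\sec\beta$. The supremum of the chord at geodesic distance $r$ is at least $c_\beta(r)$, and it tends to $c_\beta(r)$ as $m\to\infty$.*

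### C. Strong bending

**Theorem 3 (Exact leading term).** *For fixed $m\ge2$ and $r\in(0,\pi)$,*

$$\lim_{\Lambda\to\infty}\Lambda^2\big(r-C_m(r,\Lambda)\big)=\frac{3(m-1)}{m+1}\Big(\tan\frac r2-\frac r2\Big). \tag{7}$$

So in this limit the upper bound in (5) is the correct one. The right side of (7) diverges as $r\to\pi$, and antipodal points lose more. By (5), $\Lambda(\pi-C_m(\pi,\Lambda))$ is asymptotically between $2\sqrt{q_{m-1}}$ and $2\sqrt{q_m}$.

### D. Radius and ambient dimension

The complexity term in the generalization bound of [1] is proportional to the radius $\rho$ of the smallest ball containing $f(M)$.

**Theorem 4 (Enclosing radius).** *Under the hypotheses of Theorem 1, $\rho\le c_\beta(\pi/2)<\pi/2$. If $M=S^m$, then $\rho\le\beta/\sin\beta$. Hence the supremum of $\rho$ over unit spheres with normal curvatures at most $\Lambda$ lies between $\beta_m/\sin\beta_m$ and $\beta_{m-1}/\sin\beta_{m-1}$.*

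Both endpoints tend to $\pi/2$ as $\Lambda\to\infty$, so that constant is optimal.

By Theorem 2, a sphere of reach $\tau$ can have diameter $\pi-O(\tau)$. This rate requires enough ambient dimensions, even if the metric may vary.

**Proposition 1 (Low codimension).** *Let $M\subset\mathbb R^d$ have sectional curvature at least $1$, reach at least $\tau$, and Euclidean diameter $\pi-\delta$. Then*

$$\delta\ge a_d\,\tau^{\,2(d-1)/(d+2m-3)},$$

*where $a_d>0$ depends only on $d$.*

The exponent is less than $1$ when $d\le2m-2$. In particular, for $m\ge3$ and small $\tau$, a pleated round sphere is longer than every convex needle that obeys the same bounds on curvature and reach.

### E. The AUC ceiling

**Corollary 2.** *Assume model (1) and the hypotheses of Theorem 1, and put $\bar r=\mathbb E\operatorname{dist}(Z_+,Z_-)$. Every measurable score satisfies*

$$\mathrm{AUC}\le\Phi\Big(\frac{c_\beta(\bar r)}{\sqrt2\,\sigma}\Big)\le\Phi\Big(\frac{\sqrt2}{\sigma}\cdot\frac{\beta}{\sin\beta}\Big). \tag{8}$$

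*On unit spheres with normal curvatures at most $\Lambda$, this holds with $\beta=\beta_{m-1}$. On such spheres, and for each $\bar r\in(0,\pi]$, suitable embeddings and class laws let a linear probe exceed any value below $\Phi(c_{\beta_m}(\bar r)/(\sqrt2\sigma))$.*

## V. Discussion

### A. Guidelines for practitioners

*(1) Report bending as well as curvature.* Table I evaluates (5) at $m=6$, within the range of intrinsic dimensions measured in [1]. The separation $2.8$ from the Introduction is impossible at $\Lambda=5$ and possible at $\Lambda=10$.

**Table I.** Bounds on the supremum of the diameter of a unit $6$-sphere, rounded to three decimals.

| $\Lambda$ | 1 | 2 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Lower bound | 2.000 | 2.268 | 2.664 | 2.874 | $\pi$ |
| Upper bound | 2.000 | 2.276 | 2.673 | 2.880 | $\pi$ |

*(2) Check which quantity an estimator measures.* A local quadratic fit of normal displacement, such as the sagitta estimator of [1], measures the size of $\mathrm{II}$. Squared normal curvature equals intrinsic curvature on the standard sphere, so calibration on standard spheres cannot distinguish the two.

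### B. Limitations

For fixed $m$ and $\Lambda>1$ we do not close the gap in (5). Our embeddings have finite ambient dimension, but we give no useful bound on it, and we do not claim that Proposition 1 is sharp. Theorem 3 controls normal curvature and makes no statement about reach. Corollary 2 assumes isotropic Gaussian noise. Finally, the results describe the most favorable embeddings. We have not tested whether trained networks approach them.

## VI. Conclusion

Positive curvature always shortens chords, and the least possible shortening depends on how much the embedding may bend. For round spheres the profile $c_\beta$ describes this dependence, with a relative error of order $m^{-2}$ in the lost separation. The ceiling $2/\sqrt\kappa$ is the case of least possible bending.

## Appendix A. Proofs of Theorem 1 and Lemma 1

### A. Proof of Theorem 1

By Myers' theorem, all distances are at most $\pi$. Fix $\lambda\in(0,1)$ and put $c(r)=c_\beta(\lambda r)/\lambda$. This function is smooth on $[0,\pi/\lambda)$, with $c'>0$ there. By (2),

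$$\sec\beta\,\sqrt{1-c'(r)^2}=c'(r)\tan(\lambda r/2). \tag{9}$$

Fix a unit vector $w\in\mathbb R^d$ and let $h=\langle w,f\rangle$. Then $\nabla h$ is the tangential part of $w$, and $\operatorname{Hess}h=\langle w,\mathrm{II}\rangle$.

Suppose that $h(y)-h(x)-c(\operatorname{dist}(x,y))$ has a positive maximum on $M\times M$, attained at $(x,y)$. Then $r=\operatorname{dist}(x,y)>0$. Let $\gamma:[-r/2,r/2]\to M$ be a minimizing unit-speed geodesic from $x$ to $y$.

For a vector field $V$ along $\gamma$, let $L(\epsilon)$ be the length of $\gamma_\epsilon=\exp_\gamma(\epsilon V)$. Length bounds distance from above, and $c$ is increasing. So the smooth function

$$\epsilon\mapsto h(\gamma_\epsilon(r/2))-h(\gamma_\epsilon(-r/2))-c(L(\epsilon)) \tag{10}$$

has a local maximum at $0$. This holds whether or not $y$ is in the cut locus of $x$.

*First variation.* Since $V$ is arbitrary, $\nabla h=c'(r)\dot\gamma$ at both endpoints. The normal part of $w$ therefore has length $\sqrt{1-c'(r)^2}$ at both. With $E=\dot\gamma^\perp$, (9) gives

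$$|\langle w,H_E\rangle|\le c'(r)\tan(\lambda r/2)\qquad\text{at }x\text{ and at }y. \tag{11}$$

*Second variation.* Let $e_1,\dots,e_{m-1}$ be a parallel orthonormal frame of $E$. Take $V=\varphi e_i$, where $\varphi(s)=\cos(\lambda s)/\cos(\lambda r/2)$. Then $L'(0)=0$ and $\varphi(\pm r/2)=1$. Average the second derivative of (10) over $i$ and use the Ricci bound:

$$\langle w,H_E(y)\rangle-\langle w,H_E(x)\rangle\le c'(r)\int_{-r/2}^{r/2}(\varphi'^2-\varphi^2)\,ds. \tag{12}$$

Integration by parts gives $\int(\varphi'^2-\lambda^2\varphi^2)=-2\lambda\tan(\lambda r/2)$. Since $\varphi\ge1$, we also have $\int\varphi^2\ge\int\varphi=\frac2\lambda\tan(\lambda r/2)$. Hence

$$\int(\varphi'^2-\varphi^2)\le-\Big(2\lambda+\frac{2(1-\lambda^2)}{\lambda}\Big)\tan\frac{\lambda r}{2}=-\frac2\lambda\tan\frac{\lambda r}{2}.$$

Combine this with (11) and (12), and divide by $c'(r)\tan(\lambda r/2)>0$. The result is $-2\le-2/\lambda$, which is false.

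Thus $h(y)-h(x)\le c(\operatorname{dist}(x,y))$ for all $x,y$. Taking the supremum over $w$ and letting $\lambda\uparrow1$ proves the chord bound.

For the last assertion, let $E=e^\perp$ with $e$ a unit tangent vector. Then $mH=\mathrm{II}(e,e)+(m-1)H_E$. By the Gauss equation, the inner product of the two summands is at least $\mathrm{Ric}(e,e)>0$. Hence $(m-1)|H_E|\le m|H|$. ∎

### B. Proof of Lemma 1

Put $T=\sum_{i,j\le n}|\mathrm{II}(e_i,e_j)|^2$. The fourth moments of a uniform unit vector show that the average in (4) equals

$$\frac{n^2|H_E|^2+2T}{n(n+2)}.$$

The Gauss equation gives $T=n^2|H_E|^2-n(n-1)K$, and substitution yields (4). The computation is local and applies equally to immersions into Hilbert space. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### A. A minimal embedding of hyperbolic space

**Lemma 2.** *Let $\mathbb H^m$ have curvature $-k^2$. There is a smooth isometric immersion $F$ of $\mathbb H^m$ into a separable Hilbert space $\mathcal E$ with*

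$$|\mathrm{II}_F(u,u)|^2=(q_m-1)k^2|u|^4. \tag{13}$$

*Moreover, $|F(y)-F(y')|^2=k^{-2}U(\cosh(k\operatorname{dist}(y,y')))$ for a function $U$ with $0<U'\le2$.*

*Proof.* Give $S^{m-1}$ its uniform probability measure. For continuous functions $\psi$ of mean zero, define

$$\|\psi\|^2=-\iint\log(1-\xi\cdot\eta)\,\psi(\xi)\psi(\eta)\,d\xi\,d\eta=\sum_{j\ge1}\frac1j\Big|\int\xi^{\otimes j}\psi(\xi)\,d\xi\Big|^2 .$$

The kernel is integrable, so $\|\psi\|\le C\|\psi\|_\infty$. The second equality follows by expanding $\log(1-s\,\xi\cdot\eta)$ and letting $s\uparrow1$. Since polynomials are dense, the form is positive definite. Let $\mathcal E$ be the completion.

In the Poincaré ball, the Poisson kernel

$$P(y,\xi)=\Big(\frac{1-|y|^2}{|y-\xi|^2}\Big)^{m-1}$$

is a probability density in $\xi$ and is hyperbolically harmonic in $y$. Therefore $F(y)=P(y,\cdot)-1$ is a smooth, injective, harmonic map into $\mathcal E$.

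A hyperbolic isometry $A$ pushes the measure $P(y,\xi)\,d\xi$ forward to $P(Ay,\xi)\,d\xi$. On the boundary it satisfies

$$|A\xi-A\eta|^2=|A'(\xi)|\,|A'(\eta)|\,|\xi-\eta|^2.$$

Since $|\xi-\eta|^2=2(1-\xi\cdot\eta)$, it changes the logarithmic kernel by a function of $\xi$ plus a function of $\eta$. These terms vanish against signed measures of total mass zero. Hence $|F(y)-F(y')|$ depends only on $\operatorname{dist}(y,y')$.

The speed of a curve and the norm of its acceleration are determined by its chord lengths. They are therefore constant, with the same values along the images of all unit-speed geodesics. The speed is nonzero because $F$ is injective, so after rescaling $F$ is isometric. Its mean curvature is $\Delta F/m=0$. Now (4), with $n=m$ and $K=-k^2$, gives (13).

Finally, $\Delta_y|F(y)-F(y')|^2=2m$. Integrating this radial equation gives

$$U'(\cosh s)=\frac{2m}{\sinh^m s}\int_0^s\sinh^{m-1}t\,dt .$$

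This is positive. Inserting the factor $\cosh t\ge1$ in the integrand shows that it is at most $2$. ∎

### B. Proof of Theorem 2

The upper bound in (5) follows from Theorem 1 and Lemma 1 with $n=m-1$. If $\Lambda=1$, the standard sphere gives the lower bound. Otherwise fix $0<\beta<\beta_m$ and put

$$k=\tan\beta,\qquad R=1/\sin\beta,\qquad \Lambda_0=\sqrt{1+q_mk^2}<\Lambda .$$

*Step 1 (the map).* Write points of $S^m$ as $(v,z)\in\mathbb R^m\times\mathbb R$. Define smooth functions on $S^m$ by

$$\zeta=\sqrt{R^2-z^2},\qquad h=R\arcsin(z/R).$$

Then $\zeta^2-|v|^2=R^2-1=k^{-2}$. So $y=(v,\zeta)$ lies in the hyperboloid model of $\mathbb H^m$, whose metric is $|dv|^2-d\zeta^2$.

The point $(z,\zeta)$ moves on a circle of radius $R$ with arclength parameter $h$, so $dh^2=dz^2+d\zeta^2$. Therefore

$$(|dv|^2-d\zeta^2)+dh^2=|dv|^2+dz^2 .$$

Thus $f=(F(y),h):S^m\to\mathcal E\oplus\mathbb R$ is an isometric immersion.

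For a unit vector $\theta\in\mathbb R^m$, the two points $(\cos\frac r2\,\theta,\pm\sin\frac r2)$ are at distance $r$ and have the same $y$. Their chord is the difference of their values of $h$, which is $c_\beta(r)$.

*Step 2 (normal curvature).* Along a unit-speed great circle,

$$\ddot v=-v,\qquad \ddot z=-z,\qquad \ddot z^2+\ddot\zeta^2=\ddot h^2+\dot h^4/R^2,\qquad |\dot y|^2=1-\dot h^2 .$$

It follows that

$$|\ddot v|^2-\ddot\zeta^2+\ddot h^2=1-\dot h^4/R^2.$$

The component of $\ddot y$ normal to the hyperboloid is $k^2|\dot y|^2y$, with Minkowski square $-k^2|\dot y|^4$. So the covariant acceleration of $(y,h)$ in $\mathbb H^m\times\mathbb R$ has squared norm $1-\dot h^4/R^2+k^2|\dot y|^4$. Applying $F$ adds the orthogonal term $\mathrm{II}_F(\dot y,\dot y)$. By (13),

$$|\ddot f|^2=1-\dot h^4\sin^2\beta+q_mk^2(1-\dot h^2)^2\le\Lambda_0^2 . \tag{14}$$

*Step 3 (distant points stay apart).* Let $x,x'\in S^m$ be at distance $s$, and let primes mark quantities at $x'$. Put $\chi=\cosh(k\operatorname{dist}(y,y'))$ and $\chi_0(s)=k^2(R^2-\cos s)$. Then

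$$\chi=k^2(\zeta\zeta'-v\cdot v')=k^2\Big(R^2\cos\frac{h-h'}{R}-\cos s\Big),$$

so $0\le\chi_0(s)-\chi\le k^2(h-h')^2/2$. Since $U'\le2$,

$$|f(x)-f(x')|^2=k^{-2}U(\chi)+(h-h')^2\ge k^{-2}U(\chi_0(s)). \tag{15}$$

The right side increases with $s$, and equality holds on the equator $z=0$.

Take a great-circle arc of length $\pi/\Lambda$ in the equator. By (14), the tangent of its image turns at rate at most $\Lambda_0$. Projecting onto the tangent at the midpoint shows that its chord is at least

$$\int_{-\pi/(2\Lambda)}^{\pi/(2\Lambda)}\cos(\Lambda_0t)\,dt=\frac{2}{\Lambda_0}\sin\frac{\pi\Lambda_0}{2\Lambda}>\frac2\Lambda .$$

With (14) and (15), this establishes two properties of $f$:

- (a) All normal curvatures are less than $\Lambda$.
- (b) All points at distance at least $\pi/\Lambda$ have chord greater than $2/\Lambda$.

By compactness, both persist for isometric immersions sufficiently close to $f$ in $C^2$.

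*Step 4 (finite dimension).* A map is *free* if its first and second partial derivatives are linearly independent at every point. We use the Nash–Günther perturbation theorem [2], [19] in the following form. If $V$ is a smooth free map from a closed manifold to a Euclidean space, and smooth metrics $g_N$ converge in $C^\infty$ to the metric induced by $V$, then for large $N$ there are smooth maps $V_N$ into the same space that induce $g_N$ and converge to $V$ in $C^2$.

The Veronese map $V(x)=x\otimes x/\sqrt2$ is a free isometric immersion of $(S^m,g)$. Let $\Pi_N$ be finite-rank orthogonal projections increasing to the identity of $\mathcal E\oplus\mathbb R$. Then $\Pi_Nf\to f$ in $C^\infty$, so the tensors $\tilde g_N$ induced by $\Pi_Nf$ converge to $g$.

For $\epsilon\in(0,1)$, apply the perturbation theorem with $g_N=g+\frac{1-\epsilon}{\epsilon}(g-\tilde g_N)$. The map

$$\tilde f=\big(\sqrt{1-\epsilon}\,\Pi_Nf,\ \sqrt\epsilon\,V_N\big)$$

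is smooth, takes values in a finite-dimensional space, and induces exactly $g$. Choosing $\epsilon$ small and then $N$ large makes it arbitrarily $C^2$-close to $(f,0)$. So it satisfies (a) and (b), and it has a chord at distance $r$ arbitrarily close to $c_\beta(r)$.

*Step 5 (injectivity and reach).* Let two points be at distance $s\in(0,\pi/\Lambda)$. By (a), their chord has component at least $\int_0^s\cos(\Lambda t)\,dt>0$ along the initial tangent of the geodesic joining them. The chord is therefore nonzero and is not normal to the manifold there.

Together with (b), this shows that $\tilde f$ is an embedding, and that every chord normal at both ends is longer than $2/\Lambda$. By [4, Thm. 3.4], a closed submanifold of reach $\tau$ has either a normal curvature equal to $1/\tau$ or a chord of length $2\tau$ normal at both ends. Hence the reach exceeds $1/\Lambda$. Letting $\beta\uparrow\beta_m$ proves (5) in both versions.

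*Step 6 (consequences).* The function $u\mapsto1-(1+u)^{-1/2}$ is concave and vanishes at $0$. By (2) and (3),

$$\frac{r-c_{\beta_m}(r)}{r-c_{\beta_{m-1}}(r)}\le\frac{\cos^2\beta_m}{\cos^2\beta_{m-1}}\le\frac{q_m}{q_{m-1}}=1+\frac{2}{(m-1)(m+2)} .$$

This gives (6). The limit follows from $q_m\to3$. ∎

### C. Proof of Corollary 1

Take $\Lambda^2=1+q_m\tan^2\beta$. The spheres of Theorem 2 have chords approaching $c_\beta(r)$, and they satisfy $|H|\le\sec\beta$ by Lemma 1. Conversely, Theorem 1 bounds every chord in the class by $c_{\beta'}(r)$, where $\sec\beta'=\frac{m}{m-1}\sec\beta$. As $m\to\infty$, $\beta'\to\beta$. ∎

## Appendix C. Proof of Theorem 3

Put $n=m-1$. For fixed $r<\pi$, expanding (2) gives

$$r-c_\beta(r)=\cos^2\beta\,\big(\tan\tfrac r2-\tfrac r2\big)+O(\cos^4\beta).$$

Since $\Lambda^2\cos^2\beta_n\to q_n$, the upper bound in (5) shows that the lower limit in (7) is at least the stated value.

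For the reverse inequality it suffices to construct immersions. Indeed, if $f$ is an isometric immersion with normal curvatures at most $\Lambda$, then $x\mapsto(\sqrt{1-\eta}\,f(x),\sqrt\eta\,x)$ is an isometric embedding with the same bound. Its chords converge to those of $f$ as $\eta\to0$.

Use latitude coordinates $(t,\theta)\in[-\frac\pi2,\frac\pi2]\times S^n$, in which the metric is $dt^2+\cos^2t\,g_{S^n}$.

*Step 1 (eigenmaps).* Let $Y_\ell$ be the map on $S^n$ whose components are an orthonormal basis of the spherical harmonics of degree $\ell\ge1$, multiplied by a common factor. By $O(n+1)$-equivariance, the factor can be chosen to make $Y_\ell$ isometric, and then its norm and normal curvature are constant.

Put $\mu_\ell=\ell(\ell+n-1)/n$. The mean curvature of $Y_\ell$ is $-\mu_\ell Y_\ell$, and $\Delta|Y_\ell|^2=0$ gives $|Y_\ell|^2=1/\mu_\ell$. By Lemma 1, its squared normal curvature is

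$$1+q_n(\mu_\ell-1)\le q_n\mu_\ell. \tag{16}$$

*Step 2 (cutoff).* Since $\int_{r/2}^{\pi/2}\sec t\,dt=\infty$, there are $t_1<\pi/2$ and a smooth even function $\vartheta$ such that

- $\vartheta=0$ for $|t|\le r/2$;
- $\vartheta=\pi/2$ for $|t|\ge t_1$;
- $0\le\vartheta'<\sec t$ for $0\le t<\pi/2$.

Put $a(t)=\cos t\sin\vartheta(t)$. For $0\le t\le t_1$, the derivative $a'=\vartheta'\cos t\cos\vartheta-\sin t\sin\vartheta$ is a difference of two numbers in $[0,1)$. Hence $\max|a'|<1$ on the band $|t|\le t_1$.

*Step 3 (weights).* For $\omega>0$ let $\phi_\omega(t)=\exp(-\omega/(2\cos^2t))$. Direct integration gives

$$\int_0^\infty\phi_\omega^2\,d\omega=\cos^2t,\qquad \int_0^\infty\omega\phi_\omega^2\,d\omega=\cos^4t,\qquad \int_0^\infty\frac{\phi_\omega'^2}{\omega}\,d\omega=\tan^2t .$$

Fix $\epsilon>0$. We claim that there are finitely many numbers $\omega_j>0$ and smooth functions $\phi_j$ on $(-\frac\pi2,\frac\pi2)$ such that, on the band,

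$$\sum_j\phi_j^2=\cos^2t,\qquad \sum_j\omega_j\phi_j^2\le(1+\epsilon)\cos^4t,\qquad \sum_j\frac{\phi_j'^2}{\omega_j}\le\tan^2t+\epsilon . \tag{17}$$

To see this, restrict the three integrals to $[1/A,A]$ and replace them by Riemann sums, with $\psi_j=\sqrt{\Delta\omega}\,\phi_{\omega_j}$. If the mesh is fine enough, each sum differs from its full integral by $O(1/A)$ in $C^1$ on the band.

Set $\phi_j=G\psi_j$, where $G=\cos t\,(\sum\psi_j^2)^{-1/2}$. Then $G=1+O(1/A)$ in $C^1$ on the band. Also $G'^2\sum\psi_j^2/\omega_j=O(1/A)$, because $\omega_j\ge1/A$. So (17) holds for large $A$.

*Step 4 (the immersion).* Keep these choices fixed, put $k=\Lambda/\sqrt{q_n(1+2\epsilon)}$, and let $\Lambda\to\infty$. Choose degrees $\ell_j$ with $\mu_{\ell_j}=k^2\omega_j(1+o(1))$. With $b_j=\phi_j\cos\vartheta$, define

$$f(t,\theta)=\Big(a(t)\theta,\ \big(b_j(t)Y_{\ell_j}(\theta)\big)_j,\ h(t)\Big),\qquad h(t)=\int_0^t\Big(1-a'^2-\sum_j\frac{b_j'^2}{\mu_{\ell_j}}\Big)^{1/2}.$$

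For large $k$, the radicand is bounded away from zero on the band. Outside the band, $f$ is a translate of the standard embedding on each polar cap. Hence $f$ is smooth on $S^m$.

It is also isometric. The mixed terms vanish because $|\theta|$ and the $|Y_\ell|$ are constant. The coefficient of $g_{S^n}$ is $a^2+\sum b_j^2=\cos^2t$. The coefficient of $dt^2$ is $1$ by the choice of $h$.

*Step 5 (estimates).* Along a unit-speed geodesic in the band, $t$ and $\theta$ have bounded first and second derivatives, and $|\dot\theta|\le\sec t$. The only terms of $\ddot f$ that are not $O(1)$ as $k\to\infty$ are the mutually orthogonal vectors $b_j\mathrm{II}_{Y_{\ell_j}}(\dot\theta,\dot\theta)$. By (16) and (17),

$$|\ddot f|\le\Big(\frac{q_n\sum_j\mu_{\ell_j}b_j^2}{\cos^4t}\Big)^{1/2}+O(1)\le k\sqrt{q_n(1+\epsilon)}\,(1+o(1)),$$

which is at most $\Lambda$ for large $\Lambda$. On the caps, $|\ddot f|=1$.

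For $|t|\le r/2$ we have $a=0$ and $b_j=\phi_j$. The chord between $(\pm r/2,\theta)$ is therefore at least

$$h(r/2)-h(-r/2)\ge r-\frac{1+o(1)}{2k^2}\int_{-r/2}^{r/2}(\tan^2t+\epsilon)\,dt .$$

So the upper limit in (7) is at most $q_n(1+2\epsilon)(\tan\frac r2-\frac r2+\frac{\epsilon r}2)$. Let $\epsilon\to0$. ∎

## Appendix D. Proofs of Theorem 4, Proposition 1 and Corollary 2

We use the Bishop–Gromov inequality in the following form. If $\mathrm{Ric}\ge m-1$, a ball of radius $s$ occupies at least as large a fraction of $M$ as a ball of radius $s$ does of $S^m$.

### A. Proof of Theorem 4

Let $\bar f$ be the volume average of $f$, and fix $p\in M$. By Bishop–Gromov, the average distance from $p$ is at most $\pi/2$. Theorem 1 and concavity give

$$|f(p)-\bar f|\le\operatorname*{avg}_x\,c_\beta(\operatorname{dist}(p,x))\le c_\beta(\pi/2)<\pi/2 .$$

Now let $M=S^m$, and let $h=\langle w,f\rangle$ with $|w|=1$. Let $\bar h(s)$ be the average of $h$ over the distance sphere $\Sigma_s$ of radius $s$ about $p$. With $E=T\Sigma_s$,

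$$\frac{1}{m-1}\Delta_{\Sigma_s}h=\langle w,H_E\rangle-\cot s\;\partial_sh .$$

The left side averages to zero. The normal part of $w$ has length at most $\sqrt{1-(\partial_sh)^2}$, so Jensen's inequality gives

$$|\bar h'(s)\cot s|\le\sec\beta\sqrt{1-\bar h'(s)^2}.$$

Equivalently, $|\bar h'(s)|\le J(s)$, where $J(s)=(1+\cos^2\beta\cot^2s)^{-1/2}$. We have $J(\pi-s)=J(s)$ and $\int_0^\pi J=c_\beta(\pi)$. Therefore

$$2h(p)-\bar h(s)-\bar h(\pi-s)\le\int_0^sJ+\int_0^{\pi-s}J=\frac{2\beta}{\sin\beta}.$$

The distance from $p$ to a uniform point has a law symmetric about $\pi/2$. Averaging over that law gives $\langle w,f(p)-\bar f\rangle\le\beta/\sin\beta$. As $w$ and $p$ are arbitrary, $\rho\le\beta/\sin\beta$.

The last assertion follows from Lemma 1, Theorem 2, and the fact that $2\rho$ is at least the diameter. ∎

### B. Proof of Proposition 1

Implicit constants depend only on $d$. The Gauss equation gives $\tau\le1$, so we may assume $\delta\le1$. Theorem 1 with $\cos\beta=\tau$ gives $\delta\ge\pi-2\beta/\sin\beta\gtrsim\tau$. Choose $x,y\in M$ with $|x-y|=\pi-\delta$.

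*Upper bound on the volume.* By Toponogov's theorem, any three points of $M$ have pairwise distances summing to at most $2\pi$. So $M$ lies in the ellipsoid $\{p:|p-x|+|p-y|\le\pi+\delta\}$, whose minor semiaxes equal $\sqrt{\pi\delta}$. The normal tube of radius $\tau/2$ about $M$ is embedded, and its Jacobian is at least $2^{-m}$. Since $\tau\lesssim\sqrt\delta$, comparing volumes gives

$$\tau^{d-m}\operatorname{vol}M\lesssim\delta^{(d-1)/2}.$$

*Lower bound on the volume.* The open intrinsic balls $B(y,\delta)$ and $B(x,\pi-2\delta)$ are disjoint. By Bishop–Gromov, $\operatorname{vol}B(y,\delta)\lesssim\delta^m\operatorname{vol}M$.

On the other hand, $B(y,\delta)$ contains $\gtrsim\delta/\tau$ disjoint balls of radius comparable to $\tau$, centered on a minimizing geodesic from $y$ to $x$. Each has volume $\gtrsim\tau^m$, because the bound on $\mathrm{II}$ makes $M$ locally a graph of slope at most $1$ over a tangent disc of radius comparable to $\tau$. Hence $\operatorname{vol}M\gtrsim(\tau/\delta)^{m-1}$.

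The two bounds give $\tau^{d-1}\lesssim\delta^{(d+2m-3)/2}$, which is the claim. ∎

### C. Proof of Corollary 2

Conditionally on $(Z_+,Z_-)$, the observations $X_\pm$ are independent Gaussians with covariance $\sigma^2I$. By the Neyman–Pearson lemma, as in [1, Lemma 1], the conditional AUC of any score is at most

$$\Phi\Big(\frac{|f(Z_+)-f(Z_-)|}{\sqrt2\,\sigma}\Big).$$

Apply Theorem 1 and take expectations. The function $r\mapsto\Phi(c_\beta(r)/(\sqrt2\sigma))$ is increasing and concave, so Jensen's inequality gives (8). On spheres, Lemma 1 allows $\beta=\beta_{m-1}$.

For the converse, take $Z_\pm$ to be the two points at distance $\bar r$ in the embeddings of Theorem 2. The linear probe along their chord attains the displayed conditional bound. ∎
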